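\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath}
\usepackage{natbib}
\usepackage{setspace}
\usepackage{titlesec}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\titleformat{\section}{\normalsize\bfseries\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\centering}{\thesubsection.}{0.5em}{\itshape}
\titleformat{name=\section, numberless}{\normalsize\centering\scshape}{}{0em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{proposition}{Proposition}

\newcommand{\pstar}{$^\star$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{A short proof of the Pareto{\pstar} aggregation theorem under risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

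\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
This paper gives a short proof of an aggregation theorem of Kurata and Nakamura (2026). There are finitely many outcomes, each agent ranks lotteries by a compact convex set of nonconstant utility functions, and all individual utility functions agree on the strict ranking of some pair of outcomes. The theorem states that the Pareto{\pstar} principle holds if and only if every combination of individual utility functions has a nonnegative weighted sum that equals a social utility function up to a constant. We fit this equation by least squares. A nonzero residual would be proportional to the difference between two lotteries that violate the principle, so the fit is exact. The proof cites no separation theorem and does not normalize the utility functions.
\end{abstract}

\section{Introduction}

This paper revisits the aggregation of incomplete preferences over lotteries. Suppose that no individual is prepared to say that one lottery is at least as good as another, whether because she prefers the second or because she cannot decide. The \textbf{\textit{Pareto{\pstar} principle}} asks the social planner not to say so either.

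\citet{kn2026} characterized this principle when there are finitely many outcomes, every agent has a compact convex set of nonconstant utility functions, and the individual utility functions all agree on one strict ranking of two outcomes. The principle holds exactly when, however one utility function is selected for each individual, the planner's set contains a utilitarian sum of the selected functions.

Their proof, the only earlier one we know, builds one cone from the selected functions and another from the planner's set. The two cones meet at the origin, yet the principle calls for strict inequalities on the individuals' side. The proof therefore appeals to a refined separation theorem of \citet{klee1955}. It then determines the largest subspace of the first cone to see which inequalities are strict, normalizes the utility functions, and shifts and rescales the separating vector to obtain a lottery.

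We replace these steps with one minimization. We give the planner a weight alongside the individuals, require all the weights to sum to one, and fit the utilitarian equation by least squares. \textbf{If the residual were not zero, moving a lottery in its direction would raise every selected individual utility and lower every social utility.} The principle forbids this, so the equation holds exactly. The argument needs only the existence of a shortest vector in a nonempty closed subset of Euclidean space and the derivative of a quadratic. The least-squares device is classical; our contribution is the choice of the set to which it is applied.

Section \ref{sec:model} sets out the model, and Section \ref{sec:result} states and proves the theorem. Section \ref{sec:further} records two by-products of the proof. Section \ref{sec:literature} reviews earlier work and the sources of the ideas used.

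\section{Model}\label{sec:model}

The setting is that of \citet{kn2026}, who follow \citet{dgt2015}. For a finite set $Y$, write $\Delta(Y)$ for the set of probability vectors on $Y$. Outcomes form a finite set $Z$, and lotteries are the elements of $\Delta(Z)$. For $u,v\in\R^Z$, put $u\cdot v=\sum_{z\in Z}u(z)v(z)$ and $\|u\|=\sqrt{u\cdot u}$. A real number added to a function is read as a constant function.

The individuals are indexed by $N=\{1,\ldots,n\}$, where $n\geq2$, and the planner by $0$. Every $i\in N\cup\{0\}$ has an \textit{expected multi-utility} preference $\succsim_i$ \citep{dmo2004}. This means that, for a nonempty compact convex set $\U_i\subseteq\R^Z$ of nonconstant functions,
\[
l\succsim_i l' \iff \bigl[\ l\cdot u\geq l'\cdot u\ \text{ for all } u\in\U_i\ \bigr].
\]
These assumptions are in force throughout the paper. We write $\succ_i$ for the strict part of $\succsim_i$.

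A \textit{no-conflict pair} for $(\U_i)_{i\in N}$ is a pair of outcomes $z^*,z_*$ with $u(z^*)>u(z_*)$ whenever $i\in N$ and $u\in\U_i$. This condition places no restriction on $\U_0$.

\section{Main Characterization}\label{sec:result}

We first state the principle and the theorem.

\begin{axiom}[Pareto{\pstar}]
Whenever lotteries $l,l'$ satisfy $l\not\succsim_i l'$ for every $i\in N$, they also satisfy $l\not\succsim_0 l'$.
\end{axiom}

\begin{theorem}[\citealp{kn2026}]\label{thm:main}
Let all agents have expected multi-utility preferences as in Section \ref{sec:model}, and let $(\U_i)_{i\in N}$ have a no-conflict pair. Then Pareto{\pstar} is equivalent to the following condition: every $(u_1,\ldots,u_n)\in\prod_{i\in N}\U_i$ admits $u_0\in\U_0$, $\alpha\in\R^n_+\setminus\{\mathbf{0}\}$, and $\beta\in\R$ with
\begin{equation}\label{eq:main}
u_0=\sum_{i\in N}\alpha_iu_i+\beta .
\end{equation}
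\end{theorem}

The ``if'' part is the short computation of the original paper, included for completeness. The simplification is in the ``only-if'' part.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
``If'' part. Suppose that $l\not\succsim_i l'$ for every $i\in N$. Choose $u_i\in\U_i$ with $(l'-l)\cdot u_i>0$, and take $u_0$ as in \eqref{eq:main}. Then $(l'-l)\cdot u_0=\sum_{i\in N}\alpha_i\,(l'-l)\cdot u_i>0$, so $l\not\succsim_0 l'$.

``Only-if'' part. Fix $(u_1,\ldots,u_n)\in\prod_{i\in N}\U_i$, and let
\[
C=\Bigl\{\ \sum_{i\in N}\gamma_iu_i-\gamma_0u_0+\delta \ \Bigm|\ \gamma\in\Delta(N\cup\{0\}),\ u_0\in\U_0,\ \delta\in\R\ \Bigr\}.
\]
This set is convex because $\U_0$ is.\footnote{In a mixture of two elements of $C$, the planner's terms give $-(au_0+bu_0')$ with $a,b\geq0$. This equals $-(a+b)u_0''$ for some $u_0''\in\U_0$.} It is closed because it is the sum of a compact set and the line of constant functions. Let $w$ be an element of $C$ of least norm. For $v\in C$, the quadratic $t\mapsto\|w+t(v-w)\|^2$ is minimized over $[0,1]$ at $t=0$. Its derivative there is thus nonnegative, that is,
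\begin{equation}\label{eq:foc}
w\cdot v\geq\|w\|^2\quad\text{for all }v\in C.
\end{equation}

Taking $v=w+1$ and $v=w-1$ gives $\sum_{z\in Z}w(z)=0$. Hence, if $l$ is the uniform lottery, $l'=l+\varepsilon w$ is a lottery for small $\varepsilon>0$. Suppose that $w\neq\mathbf{0}$. Since $C$ contains each $u_i$ and each $-u_0$, \eqref{eq:foc} gives
\begin{equation}\label{eq:violation}
l'\cdot u_i>l\cdot u_i\ \text{ for all } i\in N
\qquad\text{and}\qquad
l\cdot u_0>l'\cdot u_0\ \text{ for all } u_0\in\U_0 .
\end{equation}
Then $l\not\succsim_i l'$ for every $i\in N$ while $l\succsim_0 l'$, contrary to Pareto{\pstar}.

So $w=\mathbf{0}$, which means that for some $\gamma\in\Delta(N\cup\{0\})$, $u_0\in\U_0$, and $\delta\in\R$,
\begin{equation}\label{eq:fit}
\gamma_0u_0=\sum_{i\in N}\gamma_iu_i+\delta .
\end{equation}
If $\gamma_0$ were zero, the left side would vanish while the right side would be larger at $z^*$ than at $z_*$. Dividing by $\gamma_0>0$ yields \eqref{eq:main}, and $\alpha\neq\mathbf{0}$ because $u_0$ is nonconstant.
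\end{proof}

Two features of $C$ account for the brevity. First, the planner's weight lies in the same simplex as the individuals' weights. This excludes the trivial fit in which all weights vanish, and it puts every $u_i$ and every $-u_0$ in one convex set. The single inequality \eqref{eq:foc} is then responsible for all the strict inequalities in \eqref{eq:violation}. Second, the intercept $\delta$ is free. As in any regression with an intercept, the residual sums to zero, so it is already a direction in which a lottery can be moved.

\section{Further Results}\label{sec:further}

\subsection{Profiles without a No-Conflict Pair}

The no-conflict pair was used only to show that $\gamma_0>0$. Moreover, \eqref{eq:violation} gives a strict social preference, so it contradicts even the following weaker requirement.

\begin{axiom}[Weak Pareto{\pstar}]
Whenever lotteries $l,l'$ satisfy $l\not\succsim_i l'$ for every $i\in N$, they also satisfy $l\not\succ_0 l'$.
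\end{axiom}

These observations lead to a characterization for all profiles in the model.

\begin{proposition}\label{prop:general}
Let all agents have expected multi-utility preferences as in Section \ref{sec:model}. The following are equivalent:
\begin{enumerate}
\item[(i)] Pareto{\pstar} holds.
\item[(ii)] Weak Pareto{\pstar} holds.
\item[(iii)] For each $(u_1,\ldots,u_n)\in\prod_{i\in N}\U_i$, either some convex combination of $u_1,\ldots,u_n$ is constant, or \eqref{eq:main} holds for some $u_0\in\U_0$, $\alpha\in\R^n_+\setminus\{\mathbf{0}\}$, and $\beta\in\R$.
\end{enumerate}
\end{proposition}

The first alternative in (iii) cannot be deleted. With three outcomes and two individuals, let $\U_1=\{(1,0,0)\}$, $\U_2=\{(-1,0,0)\}$, and $\U_0=\{(0,1,0)\}$. The premise of Pareto{\pstar} is never met, so the axiom holds, but \eqref{eq:main} has no solution.

\subsection{Bi-utilitarianism}

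\citet{kn2026} also consider unanimous indecision. Write $l\bowtie_i l'$ when neither $l\succsim_i l'$ nor $l'\succsim_i l$.

\begin{axiom}[Pareto Incomparability]
Whenever lotteries $l,l'$ satisfy $l\bowtie_i l'$ for every $i\in N$, they also satisfy $l\bowtie_0 l'$.
\end{axiom}

As in their definition, $(u_i,v_i)_{i\in N}\in\prod_{i\in N}\U_i^2$ is \textit{bi-independent} if $\sum_{i\in N}(\alpha_iu_i-\alpha_i'v_i)$ is nonconstant for all $(\alpha,\alpha')\in\R^{2n}_+\setminus\{\mathbf{0}\}$.

\begin{proposition}\label{prop:bi}
Let all agents have expected multi-utility preferences as in Section \ref{sec:model}. Then Pareto Incomparability holds if and only if every bi-independent $(u_i,v_i)_{i\in N}$ admits $u_0\in\U_0$, $(\alpha,\alpha')\in\R^{2n}_+\setminus\{\mathbf{0}\}$, and $\beta\in\R$ with
\begin{equation}\label{eq:bi}
u_0=\sum_{i\in N}(\alpha_iu_i-\alpha_i'v_i)+\beta .
\end{equation}
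\end{proposition}

The ``only-if'' part is their Proposition 2, which our argument gives with no new work.\footnote{They remark that the converse fails, and they also describe bi-independence as linear independence of the $2n$ functions together with the constant function $1$. Linear independence is more demanding than the definition with nonnegative weights. Our ``if'' part concerns the latter definition.}

\section{Related Literature}\label{sec:literature}

The study of utilitarian aggregation under risk begins with \citet{harsanyi1955}. \citet{border1985} proved Harsanyi's theorem by a separating hyperplane argument. When every $\U_i$ is a singleton, Pareto{\pstar} becomes the weak Pareto principle, whose consequences were studied by \citet{weymark1993} and \citet{dm1995}. \citet{dgt2015} extended Harsanyi's theorem to expected multi-utility preferences under the usual Pareto conditions.

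The closest work is \citet{kn2026}. Theorem \ref{thm:main} is theirs, as are the proof of its ``if'' part and the use of the uniform lottery as the point of comparison. In an earlier paper on ambiguity, \citet{kn2025} obtained an analogous result for beliefs by separating the social set of priors from the convex hull of selected individual priors. Utility functions, unlike priors, have no fixed scale or origin, and the proof under risk turns to cones. In the set $C$, the weight $\gamma_0$ and the intercept $\delta$ absorb these two degrees of freedom.

We claim no novelty for the convexity technique. That either the origin lies in the convex hull of given vectors or some linear function is positive on all of them is the alternative of \citet{gordan1873}. Deriving an inequality like \eqref{eq:foc} from a nearest point is the textbook route to separation theorems, found in \citet[Section 16]{vnm1944}. \citet{dax1997} proves Farkas' lemma with a least-squares residual. In social choice, \citet{nascimento2025} uses a minimax theorem to relate the distance between a single social utility function and the set of utilitarian sums to the size of Pareto violations. None of these results is assumed in our proofs.

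\section*{APPENDIX}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

In the ``only-if'' part of Theorem \ref{thm:main}, the construction of $w$, $l$, and $l'$ uses nothing about $u_1,\ldots,u_n$ except that they form a finite list in $\R^Z$. It therefore shows that, \textit{for any such list, either \eqref{eq:violation} holds for some lotteries $l,l'$, or \eqref{eq:fit} holds for some probability vector $\gamma$, some $u_0\in\U_0$, and some $\delta\in\R$.} Both proofs below use this fact.

\subsection{Proof of Proposition \ref{prop:general}}

Statement (i) implies (ii) because $l\succ_0 l'$ entails $l\succsim_0 l'$.

Assume (ii) and fix $(u_1,\ldots,u_n)\in\prod_{i\in N}\U_i$. Lotteries satisfying \eqref{eq:violation} would have $l\not\succsim_i l'$ for every $i\in N$ and $l\succ_0 l'$, so \eqref{eq:fit} holds. If $\gamma_0=0$, the convex combination $\sum_{i\in N}\gamma_iu_i$ is constant. Otherwise, division by $\gamma_0$ gives \eqref{eq:main}, with $\alpha\neq\mathbf{0}$ because $u_0$ is nonconstant. This proves (iii).

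Assume (iii), and let $l\not\succsim_i l'$ for every $i\in N$. Choose $u_i\in\U_i$ with $(l'-l)\cdot u_i>0$. Every convex combination $v$ of these functions has $(l'-l)\cdot v>0$ and so is nonconstant. Hence \eqref{eq:main} holds for some $u_0\in\U_0$. Then $(l'-l)\cdot u_0>0$, so $l\not\succsim_0 l'$. This proves (i). \qed

\subsection{Proof of Proposition \ref{prop:bi}}

``If'' part. Let $l\bowtie_i l'$ for every $i\in N$. Choose $u_i,v_i\in\U_i$ with $(l'-l)\cdot u_i>0>(l'-l)\cdot v_i$. For all $(\alpha,\alpha')\in\R^{2n}_+\setminus\{\mathbf{0}\}$,
\[
(l'-l)\cdot\sum_{i\in N}(\alpha_iu_i-\alpha_i'v_i)>0 .
\]
Thus $(u_i,v_i)_{i\in N}$ is bi-independent, and the function $u_0$ in \eqref{eq:bi} satisfies $(l'-l)\cdot u_0>0$. So $l\not\succsim_0 l'$. Exchanging $l$ and $l'$ gives $l'\not\succsim_0 l$.

``Only-if'' part. Let $(u_i,v_i)_{i\in N}$ be bi-independent, and apply the fact above to the list $u_1,\ldots,u_n,-v_1,\ldots,-v_n$. Lotteries satisfying \eqref{eq:violation} for this list would have $l\bowtie_i l'$ for every $i\in N$ and $l\succsim_0 l'$, which the axiom excludes. Hence
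\[
\gamma_0u_0=\sum_{i\in N}(\gamma_iu_i-\gamma_i'v_i)+\delta
\]
for some $u_0\in\U_0$, some $\delta\in\R$, and $2n+1$ nonnegative weights that sum to one. Bi-independence rules out $\gamma_0=0$. Dividing by $\gamma_0$ gives \eqref{eq:bi}, with $(\alpha,\alpha')\neq\mathbf{0}$ because $u_0$ is nonconstant. \qed

\end{document}
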